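# Bounds on the Number of Samples Needed for Minimizing Regret in Uncertain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling based methods for minimax regret select a small learning set from a pool of possible Markov Decision Processes (MDPs) and optimize one policy against that set. We ask how small the learning set can be under the best possible selection rule. Consider randomized Markov policies, $S$ states, $A$ actions, horizon $H$ and total rewards in $[0,1]$. We show that every finite pool has a subset of $\exp(O(SH^2\varepsilon^{-2}\ln A\,\ln(2SH)))$ samples that preserves minimax regret to within $\varepsilon$. Our main result is a lower bound of $\exp(\Omega(SH^2\varepsilon^{-2}\ln A\,\ln\min\{S,A\}))$. It holds when $H\ge4$, $\varepsilon\le10^{-4}$, and $S$ and $A$ exceed a fixed power of $H\ln A/\varepsilon$. In this range the exponents agree up to a constant factor whenever $S$ is at most polynomial in $A$. In the hard pools only the transitions are uncertain, and every policy that is optimal for a smaller learning set is more than $\varepsilon$ from optimal on the pool. Both bounds also apply to the number of worst case samples that an adaptive algorithm must request.

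## 1. Introduction

When the transition and reward functions of an MDP are not known exactly, a planner can describe the possibilities by a pool of samples, each of which is a complete MDP. The *minimax* regret criterion then asks for one policy whose largest loss, relative to the optimal value of each sample, is as small as possible.

Ahmed, Varakantham, Lowalekar, Adulyasak, and Jaillet (2017) developed algorithms for this problem that allow both functions to be uncertain. Since their formulations grow with the number of samples, they first choose a learning set with a greedy entropy rule. In their disaster rescue experiments, 15 samples out of 250 reproduce the regret on the whole pool to within 10%, and they regard the available theoretical sample sizes as conservative. Rigter, Lacerda, and Hawes (2021) also use greedy selection.

This raises the question of what a better rule could guarantee. If only rewards are uncertain, the problem is convex and $SAH+1$ samples always suffice. If policies are deterministic, it suffices to keep one worst sample for each of the $A^{SH}$ policies. Neither argument covers the combination that Ahmed et al. treat, namely uncertain transitions and randomized policies.

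We make the following contributions for that combination. Throughout, policies are Markov, total rewards lie in $[0,1]$, the error $\varepsilon$ is additive, and lower bounds refer to the worst pool.

- We give a selection algorithm that keeps $\exp(O(SH^2\varepsilon^{-2}\ln A\,\ln(2SH)))$ samples, whatever the size of the pool. It also returns a policy that these samples certify to be $\varepsilon$-optimal.
- For all $S\ge5$, $A\ge4$, $H\ge4$ and $\varepsilon<1/64$, we show that $\min\{S,A\}^{\Omega(SH)}$ samples can be necessary.
- For $H\ge4$, $\varepsilon\le10^{-4}$ and $\min\{S-3,A\}\ge(H\ln A/\varepsilon)^{12}$, we raise the lower bound to $\exp(\Omega(SH^2\varepsilon^{-2}\ln A\,\ln\min\{S,A\}))$. If $S$ is also at most polynomial in $A$, this matches the exponent of the algorithm, including both logarithms.

In the last range, the required number of samples is the number of deterministic policies raised to the power $\Theta(H\varepsilon^{-2}\ln S)$. The lower bounds need no complexity assumption, and they apply to selection rules that see the entire pool and have unlimited time.

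Sections 2 and 3 describe the model and the selection problem. Section 4 presents the algorithm and Section 5 the lower bounds. Related work and conclusions follow in Sections 6 and 7.

## 2. Background: Uncertain MDPs

Fix a set of $S$ states, a set of $A\ge2$ actions, decision epochs $0,\dots,H-1$ and a starting distribution $\alpha$. We write $[n]=\{1,\dots,n\}$ and identify the actions with $[A]$. A *policy* $\pi$ takes action $a$ in state $s$ at epoch $t$ with probability $\pi^t(s,a)$.

A *sample* $\xi$ specifies transitions $T^t_\xi(s,a,s')$ and rewards $R^t_\xi(s,a)$ for all epochs. With $v^H_\xi=0$, values are given by

$$v^t_\xi(s,a,\pi)=R^t_\xi(s,a)+\sum_{s'}T^t_\xi(s,a,s')\,v^{t+1}_\xi(s',\pi),\qquad v^t_\xi(s,\pi)=\sum_a\pi^t(s,a)\,v^t_\xi(s,a,\pi).$$

Let $v_\xi(\pi)=\sum_s\alpha(s)v^0_\xi(s,\pi)$ and $v^*_\xi=\max_\pi v_\xi(\pi)$. A discount factor can be absorbed into the rewards.

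To fix the scale of $\varepsilon$, we assume that rewards are nonnegative and sum to at most 1 along every feasible path, from any state and epoch. A *pool* $\Xi$ is a finite nonempty set of such samples. We define

$$reg_\xi(\pi)=v^*_\xi-v_\xi(\pi),\qquad reg_\Xi(\pi)=\max_{\xi\in\Xi}reg_\xi(\pi),\qquad \mathrm{OPT}(\Xi)=\min_\pi reg_\Xi(\pi).$$

A policy is *$\varepsilon$-optimal* for $\Xi$ if $reg_\Xi(\pi)\le\mathrm{OPT}(\Xi)+\varepsilon$.

## 3. Preliminaries

**Definition 1** *A learning set is a nonempty subset $\Xi'\subseteq\Xi$. It is $\varepsilon$-sufficient if $\mathrm{OPT}(\Xi')\ge\mathrm{OPT}(\Xi)-\varepsilon$. Let $Q(S,A,H,\varepsilon)$ be the least integer such that every pool has an $\varepsilon$-sufficient learning set of at most that size.*

Sufficiency is a minimal requirement. Without it, the regret of every policy on the pool exceeds the optimum on the learning set by more than $\varepsilon$.

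**Definition 2** *An oracle algorithm knows $S,A,H,\alpha$ and $\varepsilon$, and accesses the pool only through calls. In a call it submits a policy $\pi$ and receives the full description of a sample maximizing $reg_\xi(\pi)$, with ties broken arbitrarily. The algorithm may be randomized, and its computation is unrestricted.*

Two standard arguments provide a baseline.

**Common transitions.** If all samples have the same transitions, regret is affine in the $SAH$ state-action frequencies. The convex sets $\{reg_\xi<\mathrm{OPT}(\Xi)\}$ have empty intersection. By Helly's theorem, so do at most $SAH+1$ of them.

**A grid of policies.** In general, we can round each action distribution to multiples of $1/\lceil AH/\varepsilon\rceil$. This moves it by at most $\varepsilon/H$ in total variation, and so changes each value by at most $\varepsilon$. Keeping a worst sample for each grid policy gives

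$$\ln Q(S,A,H,\varepsilon)=O\big(SAH\ln(AH/\varepsilon)\big).\tag{1}$$

## 4. Sample Selection by Branching

Suppose that $\xi$ is the worst sample for a policy $\hat\pi$. Then $\xi$ also bounds from below the regret of every policy that does not improve on $\hat\pi$ in $\xi$. We will show that a policy which does improve by $\varepsilon$ is closer to one of $2SH$ small modifications of $\hat\pi$ than to $\hat\pi$ itself. The algorithm explores all of these modifications.

Let $0<\varepsilon\le1$ and $\eta=\varepsilon/4$. Given $\hat\pi$ and $\xi$, define the advantage

$$d^t(s,a)=v^t_\xi(s,a,\hat\pi)-v^t_\xi(s,\hat\pi)\in[-1,1].$$

For an epoch $t$, a state $s$ and a sign $\zeta\in\{-1,1\}$, the *child* $(t,s,\zeta)$ of $\hat\pi$ replaces $\hat\pi^t(s,\cdot)$ by

$$a\mapsto\hat\pi^t(s,a)\big(1+\zeta\eta\,d^t(s,a)\big)$$

and leaves everything else unchanged. This is a distribution because $\sum_a\hat\pi^t(s,a)d^t(s,a)=0$. It has full support if $\hat\pi^t(s,\cdot)$ does.

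**Algorithm 1:** BranchAndSelect($\varepsilon$)

1. Set $L=\lfloor16SH^2\varepsilon^{-2}\ln A\rfloor$. Place the uniform policy at the root of a tree.
2. At each node $\hat\pi$, request a worst sample for $\hat\pi$ and add it to $\Xi'$. If the node has depth less than $L$, use this sample to create its $2SH$ children.
3. Return $\Xi'$ and a node $\pi^{out}$ with the smallest value of $reg_\Xi$.

Closeness is measured by

$$\Phi(\pi,\hat\pi)=\sum_{t,s}\mathrm{KL}\big(\pi^t(s,\cdot)\,\|\,\hat\pi^t(s,\cdot)\big).$$

**Proposition 1** *If $\hat\pi$ has full support and $v_\xi(\pi)\ge v_\xi(\hat\pi)+\varepsilon$, then some child $\hat\pi'$ satisfies*

$$\Phi(\pi,\hat\pi')\le\Phi(\pi,\hat\pi)-\frac{\varepsilon^2}{16H}.$$

**Proof.** Let

$$\mu^t(s)=\sum_a\pi^t(s,a)d^t(s,a),\qquad \nu^t(s)=\sum_a\pi^t(s,a)d^t(s,a)^2.$$

We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence the child at $(t,s)$ whose sign agrees with $\mu^t(s)$ decreases $\Phi$ by at least

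$$\Gamma^t(s)=\eta|\mu^t(s)|-\eta^2\nu^t(s).$$

Run $\pi$ in $\xi$, producing states $s_t$ and actions $a_t$, and put

$$W_t=\sum_{\tau<t}R^\tau_\xi(s_\tau,a_\tau)+v^t_\xi(s_t,\hat\pi).$$

This is an average of total rewards of feasible paths, so $W_t\in[0,1]$. Given the history up to and including $a_t$, the mean of $W_{t+1}$ is $W_t+d^t(s_t,a_t)$. Therefore

$$D:=\sum_t\mathbb E|\mu^t(s_t)|\ \ge\ \mathbb EW_H-\mathbb EW_0=v_\xi(\pi)-v_\xi(\hat\pi)\ge\varepsilon.$$

Jensen's inequality gives

$$\mathbb EW_{t+1}^2\ge\mathbb EW_t^2-2\,\mathbb E|\mu^t(s_t)|+\mathbb E\,\nu^t(s_t).$$

Summing over $t$ yields $\sum_t\mathbb E\,\nu^t(s_t)\le1+2D$. Since $\eta\le1/4$,

$$\sum_t\mathbb E\,\Gamma^t(s_t)\ge\eta D-\eta^2(1+2D)\ge\frac{\eta\varepsilon}2-\eta^2=\frac{\varepsilon^2}{16}.$$

The sum has $H$ terms, so $\Gamma^t(s)\ge\varepsilon^2/(16H)$ for some $(t,s)$. ■

**Proposition 2** *Algorithm 1 makes at most $(2SH)^{L+1}$ calls, and $reg_\Xi(\pi^{out})\le\mathrm{OPT}(\Xi')+\varepsilon$. In particular, $\Xi'$ is $\varepsilon$-sufficient, $\pi^{out}$ is $\varepsilon$-optimal, and*

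$$\ln Q(S,A,H,\varepsilon)=O\big(SH^2\varepsilon^{-2}\ln A\,\ln(2SH)\big).$$

**Proof.** The number of calls is the number of nodes. Fix any policy $\pi$. At the root $\Phi\le SH\ln A$, and $\Phi$ is never negative. Starting from the root, Proposition 1 therefore cannot be applied $L+1$ times in succession.

Thus some node $\hat\pi$, with worst sample $\xi\in\Xi'$, satisfies $v_\xi(\pi)<v_\xi(\hat\pi)+\varepsilon$. Then

$$reg_{\Xi'}(\pi)\ge reg_\xi(\pi)>reg_\xi(\hat\pi)-\varepsilon=reg_\Xi(\hat\pi)-\varepsilon\ge reg_\Xi(\pi^{out})-\varepsilon.$$

Minimizing over $\pi$ proves the inequality. The other claims follow from $\mathrm{OPT}(\Xi')\le\mathrm{OPT}(\Xi)\le reg_\Xi(\pi^{out})$. ■

## 5. Lower Bounds on Sample Selection

Our lower bounds concern the value, the resulting policy and the number of calls.

**Definition 3** *A pool $\Xi$ is $(\varepsilon,M)$-resistant if its samples share one reward function and the following hold.*

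*(i) No learning set with fewer than $M$ samples is $\varepsilon$-sufficient.*

*(ii) No minimax regret policy of such a learning set is $\varepsilon$-optimal for $\Xi$.*

*(iii) An oracle algorithm that returns an $\varepsilon$-optimal policy with probability at least $1/2$ on every pool contained in $\Xi$ needs at least $M/2-1$ calls in the worst case.*

We construct resistant pools in four steps:

1. Proposition 3 reduces the task to designing tests. Every policy must fail some test, while a suitably drawn policy fails any given test only rarely.
2. Proposition 4 supplies tests that are rarely failed.
3. Proposition 5 combines these with a simple consistency test, which gives the bound for constant error.
4. Propositions 6 and 7 replace the consistency test by one that accumulates weak evidence over all epochs. This gives the main bound.

### 5.1 From Tests to Samples

Assume $S\ge5$, $A\ge4$ and $H\ge4$, and let

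$$n=\min\{S-3,A\},\qquad G=\Big\lfloor\frac{S-3}n\Big\rfloor,\qquad B=\Big\lfloor\frac{H-2}2\Big\rfloor,\qquad N=BGn.$$

Then $B\ge H/5$ and $N\ge SH/25$. We use absorbing states *win* and *lose*, a state *wait*, and working states $(g,i)\in[G]\times[n]$. Any other states are unused.

For $b\in[B]$, *block* $b$ consists of epochs $2b-1$ and $2b$. We denote the decisions of a policy in this block by

$$x_{bgi}=\pi^{2b-1}\big((g,i),\cdot\big),\qquad y_{bgj}=\pi^{2b}\big((g,j),\cdot\big).$$

A *test* consists of a state distribution at epoch 1, transitions for epochs $1,\dots,2B$, and an *offset* $o\in[0,1]$. Every path must reach *win* or *lose* by epoch $2B+1\le H-1$. The *score* of a policy is its probability of reaching *lose* minus $o$. A test can send the process to a given state at a later epoch by holding it in *wait*, where all actions have the same effect.

**Definition 4** *A finite family of tests is $(\Delta,q)$-hard if:*

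*(H1) every policy has score at least $\Delta$ in some test; and*

*(H2) there is a random choice $\Pi$ of a policy such that, in each test, $\Pi$ has a positive score with probability at most $q$.*

**Proposition 3** *If a $(\Delta,q)$-hard family exists and $0<\varepsilon<\Delta/8$, then an $(\varepsilon,1/q)$-resistant pool exists.*

**Proof.** Note that $\Delta\le1$. Add a test that always wins and has offset 0, which preserves hardness. Let $\theta=1/4+\Delta/8$.

The process starts in *wait*. The only reward is 1, for being in *win* at epoch $H-1$. For each test and each $a^*\in\{1,2\}$ we create a sample with the following transitions at epoch 0.

- Action $a^*$ wins, and the other action in $\{1,2\}$ loses.
- Action 3 loses with probability $\theta$ and otherwise wins.
- Each action $a\ge4$ starts the test with probability $1/4$, loses with probability $(1-o)/4$, and otherwise wins.

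Every sample has $v^*_\xi=1$, so regret is the probability of losing. After an action $a\ge4$, this probability is $(1+\text{score})/4$.

Suppose that $\pi$ takes action 3 with probability $w$ at epoch 0. Choose a test by (H1) and average over its two samples. Actions 1 and 2 then have regret $1/2\ge(1+\Delta)/4$, so

$$reg_\Xi(\pi)\ge w\theta+(1-w)(\theta+\Delta/8).\tag{2}$$

Since action 3 has regret $\theta$ in every sample, $\mathrm{OPT}(\Xi)=\theta$.

*Property (i).* Let $|\Xi'|<1/q$. By (H2) and a union bound, some policy has nonpositive score in all tests used by $\Xi'$. Taking action 4 and then following this policy gives $\mathrm{OPT}(\Xi')\le1/4<\theta-\varepsilon$.

*Property (ii).* A minimizer for $\Xi'$ has regret below $\theta$ on $\Xi'$, so $w<1$. That regret equals $w\theta+(1-w)r$, where $r$ is the regret on $\Xi'$ after conditioning the first action to differ from 3. Hence $r<\theta$, and minimality forces $w=0$. By (2), the regret on $\Xi$ exceeds $\theta+\varepsilon$.

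*Property (iii).* Let $\Xi_\Pi$ contain the samples whose tests give $\Pi$ a nonpositive score. It is nonempty, and $\mathrm{OPT}(\Xi_\Pi)\le1/4$. Let the oracle break ties by a fixed order on $\Xi$.

Take an algorithm that makes at most $K$ calls, fix its random choices, and run it on $\Xi$. Record the samples it receives, together with a worst sample for its output. With probability at least $1-(K+1)q$, all of them belong to $\Xi_\Pi$. In that event the run on $\Xi_\Pi$ is identical, and the output has regret at least $\theta>1/4+\varepsilon$ on $\Xi_\Pi$. Averaged over $\Pi$ and the algorithm's random choices, the success probability is thus at most $(K+1)q$. This requires $K\ge1/(2q)-1$. ■

### 5.2 Overlap Tests

For a set $Z\subseteq[B]\times[G]\times[n]\times[n]$, define the *overlap* of a policy with $Z$ by

$$\omega_Z=\frac1N\sum_{(b,g,i,j)\in Z}x_{bgi}(j).$$

The *overlap test* for $Z$ picks $(b,g,i)$ uniformly and sends the process to $(g,i)$ at epoch $2b-1$. It loses if the action $j$ satisfies $(b,g,i,j)\in Z$, and otherwise wins. To pick $b$, a process that has not yet been tested enters block $b$ with probability $1/(B-b+1)$. The probability of losing is $\omega_Z$.

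Both of our constructions draw the first decision of each block in the same way. For an integer $m\ge1$, take independent uniform permutations $\sigma_{bgr}$ of $[n]$, for $b\in[B]$, $g\in[G]$ and $r\in[m]$. Set

$$x_{bgi}(j)=\frac1m\big|\{r\in[m]:\sigma_{bgr}(i)=j\}\big|.\tag{3}$$

**Proposition 4** *Let $|Z|\le\ell N$, $0<\rho<1$ and $e^2\ell\le\rho n$. Under (3),*

$$\Pr[\omega_Z>\rho]\le\Big(\frac{e^2\ell}{\rho n}\Big)^{\rho Nm}.$$

**Proof.** Consider the events $\sigma_{bgr}(i)=j$, for $(b,g,i,j)\in Z$ and $r\in[m]$. There are at most $\ell Nm$ of them. If $\omega_Z>\rho$, at least $k=\lceil\rho Nm\rceil$ occur.

Any $k'$ distinct events involving the same permutation are either incompatible or have joint probability

$$\frac1{n(n-1)\cdots(n-k'+1)}\le(n!)^{-k'/n}\le(e/n)^{k'}.$$

By independence of the permutations, any $k$ distinct events have joint probability at most $(e/n)^k$. There are at most $(e\ell Nm/k)^k\le(e\ell/\rho)^k$ ways to choose them. A union bound completes the proof. ■

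### 5.3 Constant Error

**Proposition 5** *For $S\ge5$, $A\ge4$, $H\ge4$ and $0<\varepsilon<1/64$, there is an $(\varepsilon,M)$-resistant pool with*

$$M=\max\big\{e^{N/(8n)},\ (n/10)^{3N/4}\big\}=\min\{S,A\}^{\Omega(SH)}.$$

**Proof.** Take all overlap tests with $|Z|\le N$, each with offset $3/4$. For each $(b,g,i)$, add a *consistency test* with offset 0. It sends the process to $(g,i)$ at epoch $2b-1$, and an action $j\le n$ moves it to $(g,j)$. The test wins if the next action is $i$, and it loses in all other cases.

For (H1), suppose that every consistency test has score below $1/8$. Then $\sum_{j\le n}x_{bgi}(j)y_{bgj}(i)>7/8$ for all $(b,g,i)$. For each $(b,g,j)$, put into $Z$ one tuple $(b,g,i,j)$ that maximizes $x_{bgi}(j)$. Since $\sum_iy_{bgj}(i)\le1$,

$$N\omega_Z=\sum_{b,g,j}\max_ix_{bgi}(j)\ge\sum_{b,g,i,j}x_{bgi}(j)\,y_{bgj}(i)>\frac{7N}8.$$

The overlap test for $Z$ has score above $1/8$, so (H1) holds with $\Delta=1/8$.

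For (H2), use (3) with $m=1$, and let $y_{bgj}$ choose $\sigma_{bg1}^{-1}(j)$. All consistency scores are zero. For $n\ge10$, Proposition 4 bounds the probability of a positive overlap score by $(10/n)^{3N/4}$. This bound is trivial for $n<10$.

Also, $\omega_Z$ is an average of $BG$ independent variables in $[0,1]$, and its mean is at most $1/n\le1/2$. Hoeffding's inequality bounds the same probability by $e^{-BG/8}=e^{-N/(8n)}$. Proposition 3 now applies. ■

**Example 1** *Take 103 states, 100 actions and four epochs, so that $n=N=100$. There is a pool for which every learning set with fewer than $10^{75}$ samples underestimates minimax regret by more than $0.015$. Every minimax regret policy of such a set is more than $0.015$ from optimal on the pool.*

### 5.4 Small Error

The policies drawn in Proposition 5 are deterministic, so that argument cannot give more than $A^{SH}$. To go further, we let each $x_{bgi}$ spread over about $m$ successors. Each $y_{bgj}$ must then confirm about $m$ predecessors with a single action distribution.

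It does so by slightly raising the probability of a rare event associated with each predecessor. The events have probability about $1/H$, and the increase is about $\varepsilon/H$. An increase of this size costs only about $\varepsilon^2/H$ in relative entropy, so one distribution can carry about $H\varepsilon^{-2}\ln A$ of them. Over $B$ blocks, these increases still change the probability of losing by about $\varepsilon$.

For the rest of this section, assume

$$A\ge4,\qquad H\ge4,\qquad 0<\varepsilon\le10^{-4},\qquad n\ge X^{12},\quad\text{where }X=H\ln A/\varepsilon.\tag{4}$$

We have not optimized the constants. Set

$$\Delta=10\varepsilon,\qquad p=\frac1{4B},\qquad u=\frac{72\Delta}B,\qquad m=\Big\lfloor\frac{p\ln A}{16u^2}\Big\rfloor,\qquad\ell=20m,$$

$$\beta_0=p+0.95u,\qquad\beta_1=p+1.05u,\qquad\beta_2=p+0.1u.$$

The quantity inside the floor equals $B\ln A/(64\cdot720^2\varepsilon^2)$ and is at least 1. It follows that

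$$\frac{B\ln A}{7\cdot10^7\,\varepsilon^2}\le m\le\frac{X^2}{10^7},\qquad600m\le\sqrt n,\qquad\beta_2<\beta_0<\beta_1\le\frac1{2B}.\tag{5}$$

For a distribution $y$ and a function $f$ on actions, write $y(f)=\sum_ay(a)f(a)$.

**Proposition 6** *Under (4), there are functions $f_1,\dots,f_n:[A]\to\{0,1\}$ with the following property. For every $I\subseteq[n]$ with $|I|\le m$, some distribution $y^I$ on $[A]$ satisfies*

$$\big|y^I(f_i)-p-u\,\mathbf 1[i\in I]\big|\le u/20\qquad\text{for all }i\in[n].$$

**Proof.** See Appendix A.

Fix these functions. For a nonempty set $I$, let $f_I=|I|^{-1}\sum_{i\in I}f_i$. We use three kinds of tests.

**Correlation tests.** There is one for each choice of states $(g_b,i_b)$, $b\in[B]$. In block $b$ the process is sent to $(g_b,i_b)$. An action $j\le n$ moves it to $(g_b,j)$, where an action $a$ with $f_{i_b}(a)=1$ wins. In all other cases the process continues to the next block, or loses if $b=B$. The offset is $(1-\beta_0)^B$, so the score is

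$$\prod_b\big(1-h_b(g_b,i_b)\big)-(1-\beta_0)^B,\qquad\text{where }h_b(g,i)=\sum_{j\le n}x_{bgi}(j)\,y_{bgj}(f_i).\tag{6}$$

**Cap tests.** These prevent a policy from raising one probability too much, or raising too many. Choose a type $k\in\{1,2\}$ and a set $J\subseteq[B]$. For each $b\in J$, choose a state $(g_b,j_b)$ and a set $I_b\subseteq[n]$, of size 1 if $k=1$ and of size $\ell$ if $k=2$.

For each $b\in J$ in turn, the process is sent to $(g_b,j_b)$ at epoch $2b$, where action $a$ loses with probability $f_{I_b}(a)$. If it survives all these visits, it wins. The offset is $1-(1-\beta_k)^{|J|}$, so the score is

$$(1-\beta_k)^{|J|}-\prod_{b\in J}\big(1-y_{bg_bj_b}(f_{I_b})\big).\tag{7}$$

**Overlap tests.** We include all those with $|Z|\le\ell N$, each with offset $1/4$.

**Proposition 7** *Under (4), these tests form a $(\Delta,n^{-Nm/8})$-hard family.*

**Proof.** We begin with (H2). Draw $x$ according to (3). Let $y_{bgj}=y^I$ for the set $I=\{\sigma_{bgr}^{-1}(j):r\in[m]\}$. Proposition 6 has three consequences.

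- If $x_{bgi}(j)>0$, then $y_{bgj}(f_i)\ge\beta_0$. Hence $h_b(g,i)\ge\beta_0$.
- For every $i$, we have $y_{bgj}(f_i)\le\beta_1$.
- For every $I'$ of size $\ell$, we have $y_{bgj}(f_{I'})\le p+um/\ell+u/20=\beta_2$.

Thus the scores (6) and (7) are never positive. By Proposition 4 and (5), an overlap score is positive with probability at most

$$(80e^2m/n)^{Nm/4}\le(600m/n)^{Nm/4}\le n^{-Nm/8}.$$

For (H1), suppose that some policy has all scores below $\Delta$. We derive a contradiction in three steps.

*Step 1: The caps nearly hold.* Let $\lambda_{1,b}$ be the maximum of $y_{bgj}(f_i)$ over $g,j,i$. Let $\lambda_{2,b}$ be the maximum of $y_{bgj}(f_I)$ over $g,j$ and $|I|=\ell$. With $z^+=\max\{z,0\}$, define

$$E_k=\sum_b(\lambda_{k,b}-\beta_k)^+\qquad(k=1,2).$$

Take the cap test of type $k$ with $J=\{b:\lambda_{k,b}>\beta_k\}$ and the maximizing choices in each block. For $b\in J$,

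$$1-\lambda_{k,b}\le(1-\beta_k)\,e^{-(\lambda_{k,b}-\beta_k)}.$$

By (5), $(1-\beta_k)^{|J|}\ge1/2$. The score (7) is therefore at least $(1-e^{-E_k})/2$. Since it is below $\Delta$,

$$E_k<-\ln(1-2\Delta)\le4\Delta.\tag{8}$$

*Step 2: Much of $x$ is unconfirmed.* For each $(b,g,j)$, choose $\ell$ indices $i$ with the largest values of $y_{bgj}(f_i)$, and put the tuples $(b,g,i,j)$ into $Z$. Then $|Z|=\ell N$. Its overlap test has score below $\Delta$, so $\omega_Z<1/2$.

For a tuple in $Z$, we have $y_{bgj}(f_i)\le\lambda_{1,b}$. For a tuple outside $Z$, this value is at most the average of the $\ell$ chosen values, and hence at most $\lambda_{2,b}$. Let

$$\omega_b=\frac1{Gn}\sum_{g,i,j:\,(b,g,i,j)\in Z}x_{bgi}(j),\qquad\gamma_b=\omega_b\beta_1+(1-\omega_b)\beta_2.$$

The numbers $\omega_b$ lie in $[0,1]$ and have average $\omega_Z$. The average of $h_b(g,i)$ over $(g,i)$ is at most $\omega_b\lambda_{1,b}+(1-\omega_b)\lambda_{2,b}$. Choose $(g_b,i_b)$ to minimize $h_b(g,i)$, and denote the minimum by $h_b$. Then (8) gives

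$$\sum_b(h_b-\gamma_b)^+\le E_1+E_2\le8\Delta.\tag{9}$$

*Step 3: A correlation test has a large score.* Let $F(z)=\prod_b(1-z_b)$. Its partial derivatives lie in $[-1,0]$ on $[0,1]^B$, and they are at most $-1/2$ on $[0,1/(2B)]^B$. Using (9) and (5),

$$\begin{aligned}
F(h)&\ge F(\gamma)-8\Delta\\
&\ge(1-\beta_1)^B+\frac12\sum_b(\beta_1-\gamma_b)-8\Delta\\
&\ge(1-\beta_0)^B-0.1\,Bu+\frac{0.95}2\,Bu\,(1-\omega_Z)-8\Delta.
\end{aligned}$$

We have $Bu=72\Delta$ and $\omega_Z<1/2$. The correlation test for the states $(g_b,i_b)$ therefore has score at least $(0.1375\cdot72-8)\Delta=1.9\Delta$. This is the required contradiction. ■

We can now state the main result.

**Corollary 1** *There are absolute constants $c,C>0$ such that, under (4), an $(\varepsilon,M)$-resistant pool exists with*

$$c\,\frac{SH^2}{\varepsilon^2}\ln A\,\ln\min\{S,A\}\ \le\ \ln M\ \le\ \ln Q(S,A,H,\varepsilon)\ \le\ C\,\frac{SH^2}{\varepsilon^2}\ln A\,\ln S.$$

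*If also $S\le A^\kappa$ for a fixed $\kappa$, then*

$$Q(S,A,H,\varepsilon)=\exp\Big(\Theta\big(SH^2\varepsilon^{-2}\ln A\,\ln S\big)\Big),$$

*with constants depending only on $\kappa$. The same expression then gives the optimal worst case number of oracle calls for finding an $\varepsilon$-optimal policy with probability at least $1/2$.*

**Proof.** Since $\varepsilon<\Delta/8$, Propositions 3 and 7 give a resistant pool with $\ln M=(Nm/8)\ln n$. The first inequality follows from $N\ge SH/25$, $B\ge H/5$ and (5). The second is property (i). The third follows from Proposition 2, because (4) implies $H\le S$. The statement about calls follows from property (iii) and Proposition 2. ■

These results also hold for the *maximin* objective. Section 4 uses only differences of values within a sample, and every sample constructed in this section has $reg_\xi(\pi)=1-v_\xi(\pi)$.

## 6. Related Work

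Three threads of research are relevant: planning with sampled MDPs, general bounds on numbers of scenarios, and the techniques used in our proofs.

### 6.1 Planning with Sampled MDPs

The model and the selection step are those of Ahmed et al. (2017). Our results are consistent with their experiments, which concern particular domains and a pool of 250 samples. They show that a general guarantee of small learning sets is impossible for any selection rule.

Rickard, Abate, and Margellos (2023) study deterministic, mixed and behavioural policies for sampled MDPs. They bound the probability that a new sample violates the computed guarantee, in terms of the number of support samples found after solving. Such a guarantee permits a small fraction of bad samples. Our lower bounds concern the maximum over the pool and do not exclude guarantees of that kind.

Kitamura, Ghosh, Ayoub, Chu, and Szepesvári (2026) show that finding an approximately optimal stationary policy is NP-hard for discounted robust MDPs with finitely many transition functions. Engelen, Junges, Pérez, and Suilen (2026) prove hardness results for minimizing regret. These results concern computation time, whereas ours count samples and calls when computation is free.

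### 6.2 Numbers of Scenarios

The bound for common transitions in Section 3 is the support constraint argument of Calafiore and Campi (2005). Exponential Helly numbers are familiar outside convex optimization, the classical example being $2^d$ for the integer lattice (Doignon, 1973). Proposition 5 is in that spirit.

For cutting-set methods, Mutapcic and Boyd (2009) use a packing argument that is exponential in the number of decision variables. Bound (1) is of this type, and it is the best earlier upper bound that we know for our setting. Proposition 2 replaces its dependence on $A$ in the exponent by $\ln A$, at the price of a larger dependence on $H$ and $\varepsilon$ and a factor $\ln(2SH)$. Corollary 1 shows that this price is unavoidable in its range. We know of no earlier lower bound on $Q$ that exceeds the number of deterministic policies.

### 6.3 Techniques

Proposition 1 combines the performance difference identity (Kakade & Langford, 2002) with the multiplicative update and second order analysis of Cesa-Bianchi, Mansour, and Stoltz (2007). Building a cover by enumerating the possible mistakes of an online learner follows Ben-David, Pál, and Shalev-Shwartz (2009).

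Proposition 6 is a version, for rare events, of the classical random access codes of Ambainis, Nayak, Ta-Shma, and Vazirani (2002). Checking two decisions of a forgetful player against each other is a familiar device in games with imperfect recall (Koller & Megiddo, 1992). The new step is to make MDP samples enforce such a code throughout a randomized policy. Each distribution encodes a sparse set of predecessors, which produces the second logarithm in Corollary 1.

## 7. Conclusions

We have bounded the number of samples that must be kept to approximate minimax regret over randomized Markov policies. It can be exponential in $SH$ even for constant error. Under (4), with $S$ at most polynomial in $A$, its logarithm is $\Theta(SH^2\varepsilon^{-2}\ln A\ln S)$, and a simple branching rule attains this order. Guarantees for small learning sets must therefore use additional structure in the pool or accept a weaker criterion.

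Some requirement that $A$ be large is necessary for Corollary 1, since (1) is smaller when $A$ is fixed and $H/\varepsilon^2$ grows. We have not determined the exact order for small action sets, or the last logarithmic factor when $S$ is superpolynomial in $A$.

## Appendix A. Proof of Proposition 6

Choose all the values $f_i(a)$ independently, each equal to 1 with probability $p$. For $|I|\le m$, define

$$\Lambda_I(a)=\prod_{i\in I}\Big(\frac{p+u}p\Big)^{f_i(a)}\Big(\frac{1-p-u}{1-p}\Big)^{1-f_i(a)},\qquad p_i=p+u\,\mathbf 1[i\in I].$$

Independence gives $\mathbb E\Lambda_I(a)=1$ and $\mathbb E[\Lambda_I(a)f_i(a)]=p_i$. It also gives

$$\mathbb E\Lambda_I(a)^2=\Big(1+\frac{u^2}{p(1-p)}\Big)^{|I|}\le e^{2mu^2/p}\le A^{1/8}.$$

Let $\delta=A^{-1/8}$ and $w_I(a)=\min\{\Lambda_I(a),A^{1/4}\}$. The loss from this truncation satisfies

$$0\le\mathbb E[\Lambda_I(a)-w_I(a)]\le A^{-1/4}\,\mathbb E\Lambda_I(a)^2\le\delta.$$

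Consider the averages

$$U_{I,0}=\frac1A\sum_aw_I(a),\qquad U_{I,i}=\frac1A\sum_aw_I(a)f_i(a)\quad(i\in[n]).$$

Each is an average of $A$ independent variables in $[0,A^{1/4}]$. By Hoeffding's inequality, it differs from its mean by more than $\delta$ with probability at most $2\exp(-2A^{1/4})$.

There are at most $(n+1)^{m+1}$ such averages over all $I$. Since $n\le A$, conditions (4) and (5) give

$$\ln2+(m+1)\ln(n+1)\le1+4m\ln A<X^3\le A^{1/4}.$$

By a union bound, some choice of the functions keeps every average within $\delta$ of its mean. For this choice, $|U_{I,0}-1|\le2\delta$ and $|U_{I,i}-p_i|\le2\delta$ for all $I$ and $i$.

Finally, $\delta\le1/X\le u/1440$, because $u=720\varepsilon/B$ and $B\le H/2$. Let $y^I(a)$ be proportional to $w_I(a)$. Then

$$|y^I(f_i)-p_i|=\frac{|U_{I,i}-p_iU_{I,0}|}{U_{I,0}}\le\frac{4\delta}{1-2\delta}\le8\delta\le\frac u{20}.\qquad■$$

## References

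Ahmed, A., Varakantham, P., Lowalekar, M., Adulyasak, Y., & Jaillet, P. (2017). Sampling based approaches for minimizing regret in uncertain Markov decision processes (MDPs). *Journal of Artificial Intelligence Research*, *59*, 229–264.

Ambainis, A., Nayak, A., Ta-Shma, A., & Vazirani, U. (2002). Dense quantum coding and quantum finite automata. *Journal of the ACM*, *49*(4), 496–511.

Ben-David, S., Pál, D., & Shalev-Shwartz, S. (2009). Agnostic online learning. In *Conference on Learning Theory (COLT)*.

Calafiore, G. C., & Campi, M. C. (2005). Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, *102*, 25–46.

Cesa-Bianchi, N., Mansour, Y., & Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, *66*, 321–352.

Doignon, J.-P. (1973). Convexity in cristallographical lattices. *Journal of Geometry*, *3*, 71–85.

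Engelen, K., Junges, S., Pérez, G. A., & Suilen, M. (2026). Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning (ICML)*.

Kitamura, T., Ghosh, A., Ayoub, A., Chu, T. D., & Szepesvári, C. (2026). Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177.

Koller, D., & Megiddo, N. (1992). The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior*, *4*(4), 528–552.

Mutapcic, A., & Boyd, S. (2009). Cutting-set methods for robust convex optimization with pessimizing oracles. *Optimization Methods and Software*, *24*(3), 381–406.

Rickard, L., Abate, A., & Margellos, K. (2023). Learning robust policies for uncertain parametric Markov decision processes. arXiv:2312.06344.

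Rigter, M., Lacerda, B., & Hawes, N. (2021). Minimax regret optimisation for robust planning in uncertain Markov decision processes. In *AAAI Conference on Artificial Intelligence*.
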